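# ESTIMATION OF THE PRIOR DISTRIBUTION BY PENALIZED BEST APPROXIMATION: NECESSARY AND SUFFICIENT CONDITIONS FOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tortorella and O'Bryan estimated a prior by best approximation, assuming a continuous identifiable kernel and a tight class of priors. We determine when consistent estimation is possible without tightness or continuity. Consider a measurable kernel of densities in a separable $L^1$ space and a closed convex class of priors on a Polish space. A consistent estimator exists if and only if the mixing operator has an inverse of the first Borel class, and then a best approximation with a convex penalty is strongly consistent. We give explicit necessary and sufficient conditions in two further problems: estimating every prior density in $L^1$, and, for continuous kernels on locally compact spaces, estimating the prior uniformly on every tight class. Identifiability is not sufficient. For each closed convex class on the line which is not tight, there is an identifiable kernel, smooth in the parameter, which admits no consistent estimator.

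*Key words and phrases.* Prior distribution, complete convergence, identifiability, convexity, Baire category.

## 1. Introduction.

Suppose that a parameter $u$ is drawn from an unknown distribution $G$, and that we see only a variable whose conditional density is a known function $g(\cdot,u)$. Independent repetitions give observations $x_1,x_2,\dots$ with density

$$f_G(x)=KG(x)=\int g(x,u)\,dG(u). \tag{1.1}$$

We seek estimators $G_n$ which converge completely to $G$ (that is, weakly as probability measures) for every $G$ in a given class $\mathcal D$.

Tortorella and O'Bryan [15] project a density estimator onto a convex subset of $K(\mathcal D)$ and then invert $K$. Their main result [15, Theorem 3.3] gives almost sure convergence under the following hypotheses. The kernel is bounded and continuous in $u$, is identifiable, and satisfies an $L^p$ bound. The density estimators converge. Finally, $\mathcal D$ is equicontinuous at infinity, or *tight*. Tightness is what makes $K^{-1}$ continuous.

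The theorems of Kiefer and Wolfowitz [7], Robbins [14] and Pfanzagl [13] admit all priors, but impose conditions on $g$ at infinity which again allow a compactness argument; see [1] for a survey. These results do not say whether identifiability alone is enough, or what should take its place.

The difficulty comes from the closure of $K(\mathcal D)$. A density in this closure may be the image of a signed measure of very large total variation. A small admixture of such a density then has two explanations. One is a slight change in $G$, far out in the parameter space, and the other is a large change in $G$. We measure this ambiguity by convex functions and add them to the distance as a penalty. The resulting method turns out to be consistent whenever any method is.

In §2 we develop the procedure when $f_G$ is known approximately. In §3 we prove the main result, Theorem 3.3. For a measurable kernel and a closed convex class, it shows that three things are equivalent: the existence of a consistent estimator, a condition on $K^{-1}$ in the $L^1$ norm, and the almost sure convergence of a penalized best approximation. In §4 we obtain explicit criteria for prior densities and, for continuous kernels on locally compact spaces, for uniform convergence on tight classes. In §5 we show that the tight classes are the only closed convex classes on the line for which continuity and identifiability always suffice. The relation to other work is discussed in §6.

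## 2. Estimation of $G$ when $f$ is known approximately.

Let $(S,\Sigma,\mu)$ be a $\sigma$-finite measure space with $\Sigma$ countably generated, so that $L^1=L^1(\mu)$ is separable. Let $U$ be a Polish space. A *kernel* is a measurable function $g:S\times U\to[0,\infty)$ with $\int g(x,u)\,\mu(dx)=1$ for each $u$. Formula (1.1) defines $K$ on finite signed measures, and $|K\sigma|_1\le V(\sigma)$, where $V$ is the total variation. We write $\varphi(\sigma)$ for $\int\varphi\,d\sigma$.

Let $\mathcal P$ be the set of Borel probability measures on $U$, with the metric

$$d(G,H)=\sup\{\varphi(G-H):\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le 1\}.$$

This metrizes complete convergence, and $\mathcal P$ is a Polish space.

We call the kernel *continuous* if $u\mapsto g(\cdot,u)$ is continuous into $L^1$. By Scheffé's theorem this holds when each $g(x,\cdot)$ is continuous. For a continuous kernel $K$ is continuous on $\mathcal P$, by Skorokhod's representation and dominated convergence.

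We consider two kinds of class, each with a metric $\rho$.

(D1) $\mathcal D$ is a nonempty convex subset of $\mathcal P$ which is closed, or more generally a $G_\delta$ set, and $\rho=d$.

(D2) $\mathcal D$ consists of all priors having a density with respect to a given nonzero $\sigma$-finite Borel measure $\nu$, and $\rho(G,H)=V(G-H)$.

In both cases $\mathcal D$ is a Polish space and $\rho$ comes from a norm dominated by $V$. Open balls in $\mathcal D$ are denoted by $B(G,r)$; they are convex. Statements which do not specify the case apply to both.

Put $\mathcal K=K(\mathcal D)$, and let $\overline{\mathcal K}$ be its closure in $L^1$. Call a subset of $\mathcal D$ *$K$-closed* if it is the inverse image in $\mathcal D$ of a closed subset of $L^1$. Our basic condition is

(B1) Every open subset of $\mathcal D$ is a countable union of $K$-closed sets.

This says that $K$ is injective on $\mathcal D$ and that $K^{-1}:\mathcal K\to\mathcal D$ is of the first Borel class.

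For a nonempty convex $C\subset\mathcal D$ and $0\le\delta\le1$, put

$$C[\delta]=\bigl\{H\in\mathcal D:\ KH\in\overline{(1-\delta)K(C)+\delta\mathcal K}\bigr\}.$$

These sets contain $C$ and increase with $C$ and with $\delta$. A sequence $\{C_i\}$ of nonempty convex subsets of $\mathcal D$ is called *resolving* if, for each $G\in\mathcal D$ and each neighborhood $W$ of $G$, there are $i$ and $\delta>0$ with $G\in C_i$ and $C_i[\delta]\subset W$. We first show how a resolving sequence yields an estimator, and then obtain such a sequence from (B1).

Let $\mathcal A_C$ be the set of bounded measurable functions $a$ on $S$ such that $\int af\,d\mu$ is at most $0$ on $K(C)$ and at most $1$ on $\mathcal K$. Define

$$J_C(H)=\sup_{a\in\mathcal A_C}\int a\,KH\,d\mu,\qquad H\in\mathcal D. \tag{2.1}$$

LEMMA 2.1. *The function $J_C$ is convex, takes values in $[0,1]$, and vanishes on $C$. If $0\le\delta\le1$ and $J_C(H)\le\delta$, then $H\in C[\delta]$. The supremum in (2.1) may be restricted to a countable subset of $\mathcal A_C$ independent of $H$.*

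**Proof.** The first statement is immediate, since $0\in\mathcal A_C$.

Suppose $H\notin C[\delta]$. The Hahn–Banach theorem gives a bounded $a$ with
$$\int a\,KH\,d\mu>(1-\delta)s+\delta s',$$
where $s$ and $s'$ are the suprema of $\int af\,d\mu$ over $K(C)$ and $\mathcal K$. The left side is at most $s'$, so $s<s'$. Then $(a-s)/(s'-s)$ belongs to $\mathcal A_C$ and shows that $J_C(H)>\delta$.

Finally, $\mathcal K$ is separable. For each rational $q$, the open sets $\{f\in\mathcal K:\int af\,d\mu>q\}$, $a\in\mathcal A_C$, therefore have a countable subfamily with the same union. This gives the last statement.

Given a sequence $\{C_i\}$, list the functions in all the corresponding countable subsets as $a_1,a_2,\dots$, multiplying them by positive constants so that $|a_l|\le2^{-l}$. Put

$$\Phi f=\Bigl(\int a_lf\,d\mu\Bigr)_{l\ge1}\in\ell^2,\qquad \Psi=\Phi K,\qquad J=\sum_i2^{-i}J_{C_i}.$$

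Then $|\Phi f|_2\le|f|_1$, and $J$ is convex with values in $[0,1]$. Each $J_{C_i}$ is a supremum of multiples of coordinates of $\Psi$. Hence

$$\Psi G_n\to\Psi G\quad\text{implies}\quad\liminf_n J_{C_i}(G_n)\ge J_{C_i}(G). \tag{2.2}$$

Fix positive numbers $\lambda_n\to0$. We call $G_n\in\mathcal D$ a *penalized best approximation* to $y_n\in\ell^2$ if it minimizes the convex function

$$H\mapsto|y_n-\Psi H|_2^2+\lambda_nJ(H) \tag{2.3}$$

over $\mathcal D$ to within $\lambda_n^2$.

The set $\{(\Psi H,J(H)):H\in\mathcal D\}$ is totally bounded. For $|y_n|_2\le1$ it therefore suffices to minimize over a finite subset of $\mathcal D$ chosen in advance, or over its convex hull. Taking the first best element of that finite set gives a measurable choice of $G_n$.

LEMMA 2.2. *Let $\{C_i\}$ be resolving, let $G\in\mathcal D$, and suppose $|y_n-\Psi G|_2^2=o(\lambda_n)$. Then penalized best approximations $G_n$ to $y_n$ satisfy $\rho(G_n,G)\to0$.*

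**Proof.** Comparison with $H=G$ gives
$$|y_n-\Psi G_n|_2^2+\lambda_nJ(G_n)\le\lambda_nJ(G)+o(\lambda_n).$$
Thus $\Psi G_n\to\Psi G$ and $\limsup J(G_n)\le J(G)$.

Given a neighborhood $W$ of $G$, choose $i$ and $\delta>0$ with $G\in C_i$ and $C_i[\delta]\subset W$. By (2.2) and Fatou's lemma,
$$2^{-i}\limsup_n J_{C_i}(G_n)\le J(G)-\sum_{k\ne i}2^{-k}J_{C_k}(G)=2^{-i}J_{C_i}(G)=0 .$$
By Lemma 2.1, $G_n\in C_i[\delta]\subset W$ for large $n$.

The sets supplied by (B1) need not be convex, and the condition makes no mention of the admixtures which define $C[\delta]$. The next two lemmas remove these two obstacles.

LEMMA 2.3. *Suppose that $K$ is continuous on $\mathcal D$ and that $\mathcal D$ is the union of $K$-closed sets $Z_1,Z_2,\dots$. Let $C\subset\mathcal D$ be nonempty, convex and relatively closed. Then there are an open ball $B$ meeting $C$, numbers $\delta>0$ and $t\in[\frac12,1]$, a prior $T\in\mathcal D$, and an index $k$ such that*
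$$tH+(1-t)T\in Z_k\quad\text{for every }H\in(C\cap B)[\delta].$$

**Proof.** The sets $\{(G,T):\frac12(G+T)\in Z_k\}$ are closed and cover the Polish space $C\times\mathcal D$. By Baire's theorem one of them contains a nonempty set $(C\cap B)\times B(T,r)$.

Choose $0<\delta<\frac12$ so that $\eta=\delta/(1-\delta)$ is less than $r/2$, and put $t=1/(2-2\delta)$. If $H\in(C\cap B)[\delta]$, then $KH=\lim K((1-\delta)G_j+\delta T_j)$ with $G_j\in C\cap B$ and $T_j\in\mathcal D$. Now
$$t\bigl((1-\delta)G_j+\delta T_j\bigr)+(1-t)T=\tfrac12G_j+\tfrac12\bigl(\eta T_j+(1-\eta)T\bigr),$$
and $\eta T_j+(1-\eta)T\in B(T,r)$. So these priors lie in $Z_k$. Their images under $K$ converge to that of $tH+(1-t)T$, and $Z_k$ is $K$-closed.

LEMMA 2.4. *In case* (D1), *condition* (B1) *implies the existence of a resolving sequence.*

**Proof.** Fix a bounded continuous function $\varphi$ on $U$ and $\varepsilon>0$. Call a nonempty convex $A\subset\mathcal D$ *good* if
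$$\sup_{A[\delta]}\varphi\le\inf_A\varphi+\varepsilon\quad\text{for some }\delta>0 .$$
We claim that countably many good sets cover $\mathcal D$. By (B1), $\mathcal D$ is a union of $K$-closed sets $Z_k$ on each of which $\varphi$ varies by at most $\varepsilon/8$.

The map $u\mapsto g(\cdot,u)$ is Borel, because $L^1$ is separable and $u\mapsto|g(\cdot,u)-f|_1$ is measurable for each $f$. A Borel map from a Polish space into a separable metric space is continuous for some finer Polish topology with the same Borel sets [6, Theorem 13.11]. While proving the claim we give $U$ this topology and $\mathcal P$ the corresponding metric $d$. Then $K$ and $\varphi$ are continuous and $\mathcal D$ is still a $G_\delta$ set. The notions of good set and $K$-closed set are unaffected.

For a relatively closed convex $C\subset\mathcal D$, let $C'$ consist of the $G\in C$ for which

$$\sup\{\varphi(H):H\in(C\cap B)[\delta]\}\ge\varphi(G)+\varepsilon/2 \tag{2.4}$$

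for every open ball $B$ containing $G$ and every $\delta\in(0,1]$. This operation has three properties.

(a) *$C'$ is closed, and $C\setminus C'$ is covered by countably many good sets.* Suppose (2.4) fails for some $G$, $B$ and $\delta$. By continuity of $\varphi$, for a sufficiently small ball $B_1\subset B$ about $G$ the set $C\cap B_1$ is good and is disjoint from $C'$. Countably many such relatively open sets cover $C\setminus C'$.

(b) *$C'$ is convex.* Let $G=\theta G_1+(1-\theta)G_2$ with $G_1,G_2\in C'$ and $0<\theta<1$. For every $r>0$,
$$\theta\,(C\cap B(G_1,r))[\delta]+(1-\theta)\,(C\cap B(G_2,r))[\delta]\subset(C\cap B(G,r))[\delta].$$
Since $\varphi$ is linear on measures, (2.4) for $G_1$ and $G_2$ implies (2.4) for $G$.

(c) *If $C$ is nonempty, then $C'\ne C$.* Take $B$ and $\delta$ from Lemma 2.3. Since $t\ge\frac12$, $\varphi$ varies by at most $\varepsilon/4$ on $(C\cap B)[\delta]$. This set contains $C\cap B$, so no point of $C\cap B$ belongs to $C'$.

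Now consider all relatively closed convex sets whose complements in $\mathcal D$ are covered by countably many good sets; $\mathcal D$ itself is one. By the Lindelöf property, their intersection $C$ is already the intersection of countably many of them. Hence $C$ is the smallest such set. By (a) and (b), $C'$ is another such set. By (c), $C$ must be empty, and the claim is proved.

We return to the original topology. As $\mathcal P$ is second countable, its topology is generated by countably many bounded continuous functions $\varphi_k$. Apply the claim to each $\pm\varphi_k$ and each rational $\varepsilon>0$. Let $\{C_i\}$ list the nonempty finite intersections of all the good sets obtained.

A neighborhood $W$ of $G$ contains a set
$$\{H\in\mathcal D:|\varphi_k(H)-\varphi_k(G)|\le\varepsilon,\ k\le m\}$$
with $\varepsilon$ rational. Intersect $2m$ good sets containing $G$, one for each of $\pm\varphi_1,\dots,\pm\varphi_m$. The resulting $C_i$ contains $G$ and satisfies $C_i[\delta]\subset W$ for small $\delta>0$.

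Lemmas 2.2 and 2.4 together give the result of this section.

THEOREM 2.5. *Assume* (D1) *and* (B1). *There are $\Phi$ and $J$ as above with the following property. If $G\in\mathcal D$ and $|f_n-f_G|_1^2=o(\lambda_n)$, then penalized best approximations to $\Phi f_n$ converge completely to $G$.*

## 3. Estimation of $G$ from the observations.

An *estimator* is a sequence of measurable maps $G_n:S^n\to\mathcal P$. It is *consistent* if $\rho(G_n,G)\to0$ in $P_G$-probability for every $G\in\mathcal D$, where $P_G$ is the law of the observations. We begin with the necessity of (B1).

LEMMA 3.1. *If a consistent estimator exists, then* (B1) *holds.*

**Proof.** For $F\in\mathcal D$, $r>0$ and $m\ge1$, put
$$Z(F,r,m)=\{G\in\mathcal D:\ P_G\{\rho(G_n,F)\le r\}\ge\tfrac12\text{ for all }n\ge m\}.$$
The probability of an event determined by $n$ observations is a Lipschitz function of the density in $L^1$. Hence this set is $K$-closed.

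By consistency, its members satisfy $\rho(G,F)\le r$, and each $G$ with $\rho(G,F)<r$ belongs to it for large $m$. An open set $W$ is therefore the union of those $Z(F,r,m)$ for which $F$ is in a fixed countable dense set, $r$ is rational, and the closed ball of radius $r$ about $F$ lies in $W$.

No density estimator is needed for the converse. We use the sample means

$$y_n=\frac1n\sum_{k=1}^n\bigl(a_1(x_k),a_2(x_k),\dots\bigr). \tag{3.1}$$

LEMMA 3.2. *For every $G\in\mathcal D$ and $t>0$,*
$$P_G\{|y_n-\Psi G|_2>(1+t)n^{-1/2}\}\le e^{-t^2/2}.$$
*In particular $|y_n-\Psi G|_2^2=O(\log n/n)$ with probability* 1.

**Proof.** The summands in (3.1) are independent, have mean $\Psi G$, and have norm at most $1$. So $E_G|y_n-\Psi G|_2\le n^{-1/2}$. Changing one observation changes this norm by at most $2/n$. The bounded differences inequality [10] then bounds by $e^{-ns^2/2}$ the probability that the norm exceeds its mean by $s$. The last assertion follows from the Borel–Cantelli lemma.

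From now on we assume that $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$; for example, $\lambda_n=n^{-1/2}$.

THEOREM 3.3. *Let $g$ be any kernel and let $\mathcal D$ be as in* (D1). *The following are equivalent.*

(i) *There is a consistent estimator.*

(ii) *Condition* (B1) *holds.*

(iii) *There is a resolving sequence.*

(iv) *There are measurable functions $a_l$ with $|a_l|\le 2^{-l}$ and a convex function $J:\mathcal D\to[0,1]$ such that, for every $G\in\mathcal D$, penalized best approximations to (3.1) converge completely to $G$ with probability* 1.

**Proof.** Lemma 3.1 shows that (i) implies (ii), and Lemma 2.4 that (ii) implies (iii). Lemmas 2.2 and 3.2 show that (iii) implies (iv). The measurable choice described after (2.3) shows that (iv) implies (i).

REMARKS. 1. Suppose that the kernel is continuous and identifiable and that the class is tight, as in [15]. The closed convex hull of the class is compact. Thus $K^{-1}$ is continuous on its image, and (B1) holds trivially. Neither the $L^p$ bound nor the convergence of density estimators has to be assumed.

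2. Some information on the accuracy of the input, such as Lemma 3.2, is unavoidable once $K^{-1}$ is discontinuous. Suppose maps $R_n$ satisfy $R_n(f_n)\to G$ whenever $G\in\mathcal D$ and $f_n\to f_G$. If $KH_j\to KG$, choose increasing $n_j$ with $\rho(R_{n_j}(KH_j),H_j)<1/j$. It follows that $H_j\to G$, so $K^{-1}$ is continuous.

3. Without convexity, (ii) does not imply (i). Let $A$ be the $L^1$-closed set of densities on $[0,1]$ with values in $\{0,2\}$. Let $U$ be the set of all densities, with the Polish topology generated by the $L^1$ topology and $A$. Let $g(\cdot,u)=u$ and let $\mathcal D$ be the class of point masses. Then (B1) holds. A consistent estimator would give a consistent test of $u\in A$. By Baire's theorem, there would be a ball in $A$ and an $m$ such that the test accepts with probability at least $\frac12$ on that ball for all $n\ge m$. The ball contains a rapidly oscillating sequence whose weak\* limit equals $1$ on a set of positive measure. The $n$-fold products also converge weak\*, so the same inequalities hold for the limit. This contradicts consistency, since the limit is not in $A$.

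## 4. Uniform convergence of the estimating sequence.

In two important problems the resolving sequence can be taken to consist of balls, and the criterion becomes explicit. Call $G\in\mathcal D$ *stable* if every neighborhood of $G$ contains $B(G,r)[0]$ for some $r>0$. Call an estimator *uniformly consistent* on $\mathcal C$ if
$$\sup_{G\in\mathcal C}P_G\{\rho(G_n,G)>\varepsilon\}\to0\quad\text{for every }\varepsilon>0.$$
In this section $\{C_i\}$ lists the open balls in $\mathcal D$ with rational radii and with centers in a countable dense set.

LEMMA 4.1. *Suppose $K$ is continuous on $\mathcal D$, as it always is in case* (D2). *There is an estimator which is uniformly consistent on every compact subset of $\mathcal D$ if and only if every $G\in\mathcal D$ is stable. In that case $\{C_i\}$ is resolving.*

**Proof.** Suppose such an estimator exists and $G$ is not stable. Then there are $\varepsilon>0$ and $H_j\in B(G,1/j)[0]$ with $\rho(H_j,G)\ge3\varepsilon$. Choose $n_j\ge j$ with
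$$P_{H_j}\{\rho(G_{n_j},H_j)<\varepsilon\}>\tfrac34 .$$
Then choose $F_j\in B(G,1/j)$ with $n_j|KF_j-KH_j|_1<\frac14$. For large $j$ we have $P_{F_j}\{\rho(G_{n_j},F_j)>\varepsilon\}>\frac12$. This is a contradiction, since $\{G,F_1,F_2,\dots\}$ is compact.

Now suppose every point is stable. If $0<r\le1$ and $G\in C_i\subset B(G,r/2)$, then $C_i[r/4]\subset B(G,r)[0]$. Hence $\{C_i\}$ is resolving. Form $\Psi$ and $y_n$ from this sequence, and put
$$I_n=\{i:\operatorname{dist}(y_n,\Psi(C_i))\le n^{-1/4}\}.$$
Let $m_n$ be the largest $m\in\{0,\dots,n\}$ for which
$$\bigcap\{C_i[0]:i\in I_n,\ i\le m\}$$
is nonempty, the intersection of no sets being $\mathcal D$. Let $G_n$ be a point of this intersection, selected in advance for each finite set of indices.

Fix a compact $\mathcal C$ and $\varepsilon>0$. By Lemma 3.2 it suffices to prove that, for all large $n$ and all $F\in\mathcal C$, the inequality $|y_n-\Psi F|_2\le n^{-1/4}$ implies $\rho(G_n,F)\le\varepsilon$. Otherwise, along a subsequence there are $F_n\to G$ and vectors $y_n$ which violate this implication. Then $y_n\to\Psi G$.

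Choose $i_0$ with $G\in C_{i_0}$ and $C_{i_0}[0]\subset B(G,\varepsilon/2)$. For large $n$ we have $F_n\in C_{i_0}$, so $i_0\in I_n$. If $i\le i_0$ and $G\notin C_i[0]$, Lemma 2.1 gives a coordinate of $\Psi$ which is positive at $G$ and nonpositive on $C_i$. Such an $i$ is not in $I_n$ for large $n$.

Consequently $G\in C_i[0]$ for all $i\in I_n$ with $i\le i_0$, once $n$ is large. Hence $m_n\ge i_0$ and $G_n\in C_{i_0}[0]$. This gives $\rho(G_n,F_n)<\varepsilon$ for large $n$, a contradiction.

We first take $\mathcal D=\mathcal P$. The estimator of [15] depends on the tight class which is prescribed. The following condition decides whether one estimator can serve uniformly on each of them.

(B2) If $G_j,H_j\in\mathcal P$, $f_j\in\overline{\mathcal K}$, $0\le\delta_j\to0$ and
$$KH_j=(1-\delta_j)KG_j+\delta_jf_j, \tag{4.1}$$
then tightness of $\{G_j\}$ implies tightness of $\{H_j\}$.

THEOREM 4.2. *Let $U$ be locally compact, let the kernel be continuous, and let $\mathcal D=\mathcal P$. There is an estimator which is uniformly consistent on every tight class if and only if $K$ is injective and* (B2) *holds. In that case the penalized best approximations built from the balls $C_i$ converge completely to $G$ with probability* 1, *for every prior $G$.*

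**Proof.** By Prokhorov's theorem and Lemmas 4.1, 2.2 and 3.2, we need only show that the stated conditions are equivalent to the stability of every prior.

Stability clearly implies injectivity. If (4.1) holds and $G_j\to G$ along a subsequence, then $H_j\in B(G,r_j)[0]$ along it with $r_j\to0$. Hence $H_j\to G$ along that subsequence. This proves (B2).

Conversely, assume injectivity and (B2). Let $H_j\in B(G,1/j)[0]$, so that $KH_j=\lim_kKG_{jk}$ with $G_{jk}\in B(G,1/j)$. By local compactness, for each $\eta>0$ some compact set has mass greater than $1-\eta$ under all priors near $G$. For large $j$ we may therefore choose compact sets $U_j$ and numbers $\delta_j\in(0,1)$, with $\delta_j\to0$, such that $G_{jk}(U_j)\ge1-\delta_j$ for all $k$. Write
$$G_{jk}=(1-\delta_j)G'_{jk}+\delta_jT_{jk},$$
where $G'_{jk}$ is $G_{jk}$ conditioned on $U_j$ and $T_{jk}\in\mathcal P$.

Along a subsequence of $k$, the priors $G'_{jk}$ converge to some $G_j$. Then $KT_{jk}$ converges to some $f_j\in\overline{\mathcal K}$, and (4.1) holds. Also $d(G_j,G)\le1/j+2\delta_j$, so $G_j\to G$. By (B2), $\{H_j\}$ is tight. Since $KH_j\to KG$ and $K$ is continuous and injective, $H_j\to G$.

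For prior densities no continuity of the kernel is required, and the condition involves only one prior at a time.

(B3) If $G,H_j\in\mathcal D$, $f_j\in\overline{\mathcal K}$, $0\le\delta_j\to0$ and $KH_j=(1-\delta_j)KG+\delta_jf_j$, then $V(H_j-G)\to0$.

THEOREM 4.3. *Let $g$ be any kernel and let $\mathcal D$ be as in* (D2). *The following are equivalent.*

(i) *There is an estimator consistent in total variation.*

(ii) *Condition* (B3) *holds.*

(iii) *For every $G\in\mathcal D$, the penalized best approximations built from the balls $C_i$ satisfy $V(G_n-G)\to0$ with probability* 1.

(iv) *There is an estimator which is uniformly consistent on every compact subset of $\mathcal D$.*

**Proof.** Assume (i) and let $\varepsilon>0$. By Lemma 3.1, $\mathcal D$ is a countable union of $K$-closed sets of diameter at most $\varepsilon$. Lemma 2.3 with $C=\{G\}$ shows that $\{G\}[\delta]$ has diameter at most $2\varepsilon$ for some $\delta>0$. This proves (ii).

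Assume (ii). We show that each $G$ is stable. Let $H_j\in B(G,1/j)[0]$. By the Jordan decomposition,
$$KH_j=\lim_kK(G-s_{jk}+t_{jk}),$$
where $s_{jk}$ and $t_{jk}$ are nonnegative elements of $L^1(\nu)$ with equal masses at most $1/(2j)$, and $s_{jk}\le G$.

The set $\{s:0\le s\le G\}$ is weakly compact in $L^1(\nu)$. Along a subsequence of $k$, $s_{jk}$ therefore converges weakly to some $s_j\ge0$, of mass $\eta_j\le1/(2j)$. Then $Kt_{jk}$ converges weakly to $K(H_j-G+s_j)$. The convex set $\overline{\mathcal K}$ is weakly closed, so this limit has the form $\eta_jf_j$ with $f_j\in\overline{\mathcal K}$. (If $\eta_j=0$, the limit is zero and $f_j$ is arbitrary.) Thus
$$K\Bigl(\frac{H_j+s_j}{1+\eta_j}\Bigr)=\frac{KG+\eta_jf_j}{1+\eta_j}.$$
By (B3) the priors on the left tend to $G$, and hence so do the $H_j$.

Now (iii) and (iv) follow from Lemmas 4.1, 2.2 and 3.2. Each of them implies (i).

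COROLLARY 4.4. *Let $U$ be open in a compact metric space $\bar U$. Suppose that each $g(x,\cdot)$ extends continuously to $\bar U$ and that $K$ is injective on $\mathcal P$. Suppose also that one of the following holds:*

(a) *$K$ is injective on the probability measures on $\bar U$;*

(b) *the functions $g(\cdot,u)$, $u\in\bar U\setminus U$, span a finite-dimensional space.*

*Then* (B2) *holds, and* (B3) *holds for every $\nu$.*

**Proof.** By compactness, each $f\in\overline{K(\mathcal P)}$ equals $K\gamma$ for a probability measure $\gamma$ on $\bar U$. Suppose $K\sigma=f$ for a finite signed measure $\sigma$ on $U$.

In case (a), the measures $\sigma^+$ and $\gamma+\sigma^-$ have equal masses and equal images, so $\sigma=\gamma$. In case (b), $K(\sigma-\gamma|_U)$ lies in the unit ball of a fixed finite-dimensional subspace of $L^1$, by Fatou's lemma. The operator $K$ is injective on signed measures on $U$, by the Jordan decomposition. Its inverse is therefore bounded on the intersection of that subspace with the range. In either case $V(\sigma)\le M$ for a constant $M$.

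If (4.1) holds with $\delta_j>0$, take $\sigma=(H_j-(1-\delta_j)G_j)/\delta_j$. We obtain $V(H_j-G_j)\le(M+1)\delta_j$. For $\delta_j=0$ this inequality follows from injectivity. Both conditions follow.

On the line, the corollary applies to every identifiable kernel which is continuous in $u$ and has finite limits $g(x,\pm\infty)$. Nothing is required of these limits. They may even be mixture densities themselves, a case which the hypotheses of Robbins [14] exclude.

## 5. Examples.

We first show that the conditions above can fail for very regular identifiable kernels, on any prescribed class of type (D1) which is not tight. Here $U=\mathbf R$.

LEMMA 5.1. *Let $\mathcal D$ be a class of priors which is not tight. There are $F_1,F_2,\ldots\in\mathcal D$, having no tight subsequence, and a linear map $E$ from $\ell^\infty$ into the bounded smooth functions, such that $(E\beta)(F_k)=\beta_k$ for all $k$. Moreover, if $\beta^{(m)}$ is bounded and tends to zero coordinatewise, then $(E\beta^{(m)})(\sigma)\to0$ for every finite signed measure $\sigma$.*

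**Proof.** Put $c=\lim_{R\to\infty}\sup_{F\in\mathcal D}F\{|u|>R\}$, which is positive. Choose $R_0$ at which the supremum is less than $1.1c$. Inductively choose $F_k\in\mathcal D$, $R_k\ge R_{k-1}+1$, and a smooth $\chi_k$ with values in $[0,1]$ and support in $\{R_{k-1}<|u|<R_k\}$, so that $\chi_k(F_k)>0.9c$. No subsequence of $\{F_k\}$ is tight.

The matrix $M_{kl}=\chi_l(F_k)$ has diagonal entries greater than $0.9c$, and its off-diagonal row sums are less than $0.2c$. A Neumann series gives an inverse matrix with uniformly bounded absolute row sums. Put $E\beta=\sum_l(M^{-1}\beta)_l\chi_l$. The supports of the $\chi_l$ are disjoint and locally finite, and the last assertion follows by dominated convergence.

Let $\mu$ be a probability measure admitting nonzero, mutually orthogonal functions $r_1,r_2,\dots$ with mean zero and $|r_l|\le1$. We may take $S=[0,1]$ and $r_l(x)=\cos2\pi lx$. We may also take the countable space $S=\mathbf N\times\{-1,1\}$, with $\mu\{(k,s)\}=2^{-k-1}$ and $r_l(k,s)=s\,1_{\{k=l\}}$.

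THEOREM 5.2. *Let $\mu$ be as just described. Let $\mathcal D$ be a class of type* (D1) *on the line which is not tight, or the class* (D2) *with $\nu$ Lebesgue measure. There is a kernel with $\frac12\le g\le\frac32$, infinitely differentiable in $u$, such that $K$ is injective on all of $\mathcal P$ but no estimator is consistent on $\mathcal D$.*

**Proof.** Relabel the priors of Lemma 5.1 as $G$, $H_j$ and $T_{jk}$, where $j,k\ge1$. Put $\delta_j=1/j$ and
$$\tau_{jk}=H_j-(1-\delta_j)G-\delta_jT_{jk}.$$
Let $Y$ be the space of bounded smooth $h$ such that $\lim_kh(\tau_{jk})=0$ for every $j$.

We claim that $Y$ separates signed measures. Given $\sigma\ne0$, choose a smooth compactly supported $h_0$ with $h_0(\sigma)\ne0$. For integers $m$ and $m'$, put $h=h_0+E\beta+E\beta'$, where $\beta$ and $\beta'$ are defined as follows.

The vector $\beta$ is supported on the indices of $H_j$ and $T_{jk}$ with $j>m$. It is chosen so that
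$$h(H_j)=(1-\delta_j)h_0(G),\qquad h(T_{jk})=0\qquad(j>m).$$
The vector $\beta'$ is supported on the indices of $T_{jk}$ with $j\le m$ and $k>m'$. It is chosen so that
$$h(T_{jk})=\bigl(h_0(H_j)-(1-\delta_j)h_0(G)\bigr)/\delta_j\qquad(j\le m,\ k>m').$$
We have $h(G)=h_0(G)$, and $h(H_j)=h_0(H_j)$ for $j\le m$. Thus $h(\tau_{jk})=0$ for every $j$ and every $k>m'$, and $h\in Y$.

The vector $\beta$ is bounded by $2\sup|h_0|$ and tends to zero coordinatewise as $m\to\infty$. For fixed $m$, the vector $\beta'$ is bounded and tends to zero coordinatewise as $m'\to\infty$. By Lemma 5.1, $h(\sigma)\ne0$ if we first take $m$ large and then $m'$ large. This proves the claim.

The open sets $\{(F,F'):h(F)\ne h(F')\}$, $h\in Y$, cover the complement of the diagonal in $\mathcal P\times\mathcal P$. Hence some sequence $h_1,h_2,\dots$ in $Y$ separates priors. Choose $c_l>0$ so small that $c_l\sup|h_l|\le2^{-l-1}$, and so that the first $l$ derivatives of $c_lh_l$ are bounded by $2^{-l}$ on $[-l,l]$. Put
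$$g(x,u)=1+\sum_lc_lh_l(u)r_l(x).$$
This kernel has the stated bounds and smoothness. By orthogonality, $KF$ determines every $h_l(F)$, so $K$ is injective on $\mathcal P$.

Since $\tau_{jk}$ has total mass zero, $K\tau_{jk}=\sum_lc_lh_l(\tau_{jk})r_l$. This tends to zero uniformly as $k\to\infty$. Therefore $H_j\in\{G\}[\delta_j]$. But $\{H_j\}$ is not tight, so it does not converge to $G$. In case (D1) there can be no resolving sequence, and in case (D2) condition (B3) fails. Theorems 3.3 and 4.3 complete the proof.

These kernels satisfy all three hypotheses (A1)–(A3) of [15]. With Remark 1 of §3 we obtain the following converse to the theorem of [15].

COROLLARY 5.3. *A nonempty closed convex class of priors on the line admits a consistent estimator for every continuous identifiable kernel if and only if it is tight.*

We close with three elementary examples. In each of them $S=U$ is countable, $\mu$ and $\nu$ are counting measure, $e_x$ is the unit mass at $x$, and $g_u=g(\cdot,u)$.

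EXAMPLE 5.4. Let $U$ be the discrete space consisting of $0$, the positive integers $j$, and the pairs $(j,k)$ of positive integers. Put
$$g_0=e_0,\qquad g_j=(1-2^{-j})e_0+2^{-j}e_j,\qquad g_{jk}=(1-2^{-k})e_j+2^{-k}e_{jk}.$$
Thus each state other than $0$ is either reported correctly or is reported as its parent in a tree. From $KG$ we read off first the masses of the pairs, then those of the integers $j$, and then that of $0$. So the model is identifiable.

However, $e_j=\lim_kg_{jk}$ belongs to $\overline{\mathcal K}$, and the formula for $g_j$ then violates (B3). There is no consistent estimator. If the pairs are deleted, Corollary 4.4 gives a consistent estimator, although $K^{-1}$ is still discontinuous.

EXAMPLE 5.5. In Example 5.4 add isolated points $k^*$ with $g_{k^*}=e_{k^*}$, and replace $g_{jk}$ by $\frac12(g_{jk}+e_{k^*})$. The model remains identifiable. If $KG_n$ converges in $L^1$, the restrictions of $G_n$ to the points $(j,k)$ and $k^*$ are tight. Mass escaping along the integers $j$ contributes in the limit a multiple of $g_0$. Hence $\mathcal K$ is closed, and (B3) holds.

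Nevertheless, no sequence of sample means of bounded functions $b_n$ is asymptotically unbiased for $G\{0\}$ at every $G$. If there were one, the uniform boundedness principle would give $|\int b_ng_u\,d\mu|\le M$ for all $n$ and $u$. For the new kernel $e_j=\lim_k(2g_{jk}-g_{k^*})$, so $|b_n(j)|\le3M$. Unbiasedness at the point masses at $0$ and $j$ requires $b_n(j)\to1-2^j$, which is impossible for large $j$. The positivity of the prior is thus essential to its estimation here.

EXAMPLE 5.6. In Example 5.4 add points $j^*$ which converge to $0$ in $U$, all points other than $0$ being isolated. Keep $g_0$ and $g_{jk}$, and put
$$g_{j^*}=(1-2^{-j})e_0+2^{-j}e_{j^*},\qquad g_j=(1-2^{-j})g_{j^*}+2^{-j}e_j .$$
The space is locally compact and the kernel is continuous. The second formula violates (B2), so no estimator is uniformly consistent on all tight classes.

Yet (B3) holds. Put
$$w_j(H)=2^jKH(j^*)=H\{j^*\}+(1-2^{-j})H\{j\}.$$
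By Fatou's lemma, $\sum_j2^jf(j^*)\le1$ and $\sum_{j,k}2^kf(j,k)\le1$ for $f\in\overline{\mathcal K}$. If $H\in\{G\}[\delta]$ and $\delta\to0$, the vectors $(w_j(H))$ and $(H\{(j,k)\})$ therefore converge in $\ell^1$ to those of $G$. Each $H\{j\}$ then converges, by the formula for $KH(j)$. This convergence holds in $\ell^1$, because $H\{j\}\le2w_j(H)$. The remaining masses are determined by these, and $V(H-G)\to0$. Hence Theorems 3.3 and 4.2 concern different properties.

## 6. Concluding remarks.

Le Cam and Schwartz [9] gave a general criterion for the existence of consistent estimators, in terms of a uniform structure generated by the laws of samples of every size. Dembo and Peres [3] related consistent testing to $F_\sigma$ sets, and Lemma 3.1 is an argument of their kind. What Theorem 3.3 adds is that for convex classes the $L^1$ distance between densities of a single observation decides the question, and that a convex minimization then always succeeds. Remark 3 of §3 shows that the first of these facts is special to the convex case.

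For injective operators on separable Banach spaces, Vinokurov, Petunin and Plichko [16] connect regularizability with the first Baire class and with the existence of a norming family of observable functionals. That condition concerns all signed measures. Example 5.5 shows that it is not necessary for estimating a prior. Summing lower semicontinuous convex functions in order to strengthen convergence, as in Lemma 2.2, is a device from renorming theory [11]. The space $Y$ in Theorem 5.2 adapts the classical construction of total nonnorming subspaces [2].

Devroye [4] studied the $L^1$-consistent estimation of every prior density for convolution kernels. The preprint [5] asserts that for discrete observations identifiability suffices. Theorem 5.2, with the countable sample space, shows that a statement of this generality needs a further hypothesis, and Theorem 4.3 identifies that hypothesis. Recent work on mixing distributions treats rates through inverse bounds [12] and inconsistency caused by a failure of identifiability [8]. The inconsistency in §5 occurs in identifiable models.

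Our results concern consistency, and we claim no rates. The penalty is given by (2.1) and a sequence of balls in Theorems 4.2 and 4.3. In the generality of Theorem 3.3 it comes from a category argument, and we do not claim that it can be computed.
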